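# How Many Samples Keep a Best-Fit Kernel Positive Definite: Optimal Ranges and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel that scores two images by their *maximum* similarity over a group of transformations is invariant, but its Gram matrices can be indefinite. Liu, Kumar, Zhou and Liu proved that, for Gaussian images with $m$ pixels, the translation-invariant Gram matrix is positive definite with high probability for a range of sample sizes $n$ that is at most $\tilde O(\sqrt m)$. We find where positive definiteness ends. For white noise there is a sharp threshold at $n=(3/\pi^2)\,m\ln m$. We also determine the threshold for stationary aperiodic images with bounded spectrum, for rotations, and for polynomial and radial basis function kernels. For every finite orthogonal group $\mathcal G$ and every covariance of effective rank $r\gtrsim\ln|\mathcal G|$, we prove positive definiteness up to order $r/\sqrt{\ln|\mathcal G|}$ samples, and up to order $r$ when the covariance is invariant. Both orders are optimal in this generality.

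## 1 Introduction

A direct way to make a support-vector machine (SVM) invariant to translations is to align two images as well as possible before comparing them. The resulting "best-fit" kernel is not positive definite, so the dual training problem need not be convex. Convexity, however, depends only on the Gram matrix of the training set. We therefore ask how large a random training set can be before this matrix acquires a negative eigenvalue.

Liu, Kumar, Zhou and Liu [1] studied $n$ independent samples from $\mathcal N(0,\Sigma)$ in $\mathbb R^m$. Let $\lambda$ be the vector of eigenvalues of $\Sigma$. Their main theorem gives positive definiteness, with probability tending to one, if for some $\epsilon\in(0,1]$
$$
\frac{\|\lambda\|_2}{\|\lambda\|_\infty}\ge\frac{(\ln m)^{(1+\epsilon)/2}}{2}
\qquad\text{and}\qquad
n\le\frac{\|\lambda\|_1}{2\|\lambda\|_2(\ln m)^{(1+\epsilon)/2}}. \tag{1}
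$$
This never allows $n$ to reach $\sqrt m$, and they observed that the bound is conservative.

Our first result replaces $\|\lambda\|_2$ by $\|\lambda\|_\infty$ in the bound on $n$ and removes $\epsilon$. For stationary data it removes the logarithm as well.

Our second result identifies the exact threshold. For stationary aperiodic data with bounded spectrum, positive definiteness holds below, and fails above,
$$
n_*=\frac{3}{\pi^2}\,\frac{\|\lambda\|_1^2}{\|\lambda\|_2^2}\,\ln m .
$$
This exceeds $m$ by an unbounded factor, whereas the ordinary linear Gram matrix is singular as soon as $n>m$.

Finally, we show that a polynomial base kernel multiplies the threshold by an explicit factor that grows exponentially with its degree.

### 1.1 Background

The proof in [1] uses diagonal dominance, which treats every off-diagonal entry as harmful. For white noise these entries are close to $\sqrt{2\ln m/m}$. Their common value, however, contributes a positive semidefinite matrix of rank one. What matters is their fluctuation, which is that of a Gaussian maximum and has variance about $\pi^2/(12m\ln m)$. If the fluctuations were independent, they would form a Wigner matrix whose norm reaches one at $n=3m\ln m/\pi^2$. They are dependent, and most of our work goes into showing that the dependence does not move the lower edge of the spectrum.

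### 1.2 Related Work

Two lines of work are relevant.

**Best-Fit Kernels.** These kernels are related to the jittering kernels of DeCoste and Schölkopf [2], and were studied for periodic time series by Wachman et al. [3]. Cahill et al. [4] call them max filtering. Mixon and Qaddura [5] showed that, for a finite group, the kernel is positive definite on the whole space exactly when the group is generated by reflections. We borrow from that literature the Voronoi cells of an orbit. Bardou et al. [6] replace the kernel by a positive semidefinite surrogate. Extreme-value asymptotics for the best alignment of noise appear in [7]. To our knowledge, (1) is the best previous guarantee for random samples, and no threshold was known.

**Random Kernel Matrices.** For kernels that are functions of one inner product, the limiting spectrum and its edges are studied in [8, 9, 10, 11]. A best-fit kernel depends on $|\mathcal G|$ inner products and is outside that setting. For general kernels, Kaushik et al. [12] and Fernandez and Zhu [13] use decoupling and matrix concentration, with logarithmic losses. As in [13], we start from the Hoeffding decomposition and the population operator. To obtain the exact edge, we split the matrix into creation and annihilation operators on low-degree functions. This idea is used by Bandeira et al. [14] for matrix concentration, and by Meller [15], following Fang, for matrices with independent entries.

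## 2 Kernels with Transformational Invariance

Throughout, $X_1,\dots,X_n$ are independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^m$, with $\Sigma\neq0$. The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$.

### 2.1 Transformation Groups and Best-Fit Kernels

Let $\mathcal G$ be a finite group of orthogonal matrices, of order $N\ge2$. The best-fit linear kernel and its normalized Gram matrix are
$$
k(x,y):=\max_{T\in\mathcal G}\langle Tx,y\rangle,\qquad K:=\big(k(X_i,X_j)/m\big)_{i,j\le n}.
$$
The kernel is symmetric, and $k(x,x)=|x|^2$. The main example is the group of cyclic translations of an $m_1\times m_2$ array, for which $N=m=m_1m_2$. We call $\Sigma$ *invariant* if it commutes with every $T\in\mathcal G$.

### 2.2 Positive Definiteness for an Arbitrary Covariance

Let $r:=\|\lambda\|_1/\|\lambda\|_\infty$ be the effective rank. Put $\kappa:=1$ if $\Sigma$ is invariant, and $\kappa:=\sqrt{\ln(2N)}$ otherwise.

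**Theorem 1.** *There is an absolute constant $c>0$ such that, if $\ln(2N)\le cr$ and $n\le cr/\kappa$, then*
$$
\lambda_{\min}(K)\ge\frac{\|\lambda\|_1}{2m}\qquad\text{with probability at least }1-5e^{-cr/\kappa}.
$$

*Outline of proof.* We remove a positive semidefinite matrix of rank one and bound the quadratic form of the remainder. In the invariant case, a sample aligned to a fixed image is a Gaussian vector conditioned on a convex cone. Its concentration therefore does not deteriorate with $N$. See Appendix B.

Condition (1) implies $1\le n\le r/(\ln m)^{1+\epsilon}$. Hence Theorem 1 contains the main theorem of [1]. Neither of its two ranges can be enlarged by more than a constant factor.

**Proposition 1.** *There is an absolute constant $C$ with the following properties.*

*(a) For translations of $3\times q$ arrays, there are invariant covariances with $r=q+2$ for which $K$ is indefinite with probability tending to one, whenever $q\to\infty$ and $n\ge Cr$.*

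*(b) For every large $d$, there are groups of order $N=4^d$ and covariances with $r\to\infty$ for which $K$ is indefinite with probability tending to one, whenever $n\ge Cr/\sqrt{\ln N}$.*

The proof is in Appendix C.

### 2.3 The Sharp Threshold

Write $s:=\|\lambda\|_2$ and $\rho(T):=\operatorname{tr}(T\Sigma^2)/s^2$. Limits are taken as $m\to\infty$.

**Assumption 1.** The group $\mathcal G$ consists of pixel permutations, only the identity fixes a pixel, and $N\to\infty$. The covariance is invariant and is scaled so that $\|\lambda\|_1=m$. For a constant $L$, we have $\|\lambda\|_\infty\le L$ and $|\rho(T)|\le1-1/L$ for all $T\ne I$.

**Example 1.** Translations satisfy the condition on the group. White noise satisfies the remaining conditions with $L=1$. More generally, suppose that $\Sigma$ is invariant, has trace $m$, and has eigenvalues in $[1/B,B]$. Since $\operatorname{tr}T=0$ for $T\neq I$,
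$$
1\pm\rho(T)=s^{-2}\operatorname{tr}\big((I\pm\tfrac12(T+T^\top))\Sigma^2\big)\ge B^{-2}m/s^2\ge B^{-3}.
$$
So we may take $L=B^3$.

**Theorem 2.** *Under Assumption 1, let*
$$
n_*:=\frac{3}{\pi^2}\,\frac{\|\lambda\|_1^2}{\|\lambda\|_2^2}\,\ln N .
$$
*If $n/n_*\to\alpha\in(0,\infty)$, then, in probability, the empirical spectral distribution of $K$ converges to the semicircle law with center $1$ and radius $\sqrt\alpha$, and*
$$
\lambda_{\min}(K)\to1-\sqrt\alpha .
$$
*Consequently, for fixed $\varepsilon\in(0,1)$ and with probability tending to one, $K$ is positive definite if $n\le(1-\varepsilon)n_*$ and indefinite if $n\ge(1+\varepsilon)n_*$.*

*Outline of proof.* Up to a positive semidefinite matrix of rank $o(n)$ and a negligible error, $K-I$ is the off-diagonal matrix of a centered kernel. Extreme-value theory gives the variance of that kernel. A smoothing argument shows that its integral operator is small, which forces the semicircle law and excludes outliers. See Appendix D.

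The aperiodicity condition on $\rho$ cannot be dropped. After scaling, the example in Proposition 1(a) satisfies the rest of Assumption 1, and it is indefinite at $n=O(m)$.

We next consider the polynomial kernel, whose Gram matrix is
$$
K_{\rm poly}:=\Big(\max_{T\in\mathcal G}\big(1+\tfrac\gamma m\langle TX_i,X_j\rangle\big)^d\Big)_{i,j\le n}.
$$

**Theorem 3.** *Fix $\gamma>0$ and an integer $d\ge1$. Under Assumption 1, if $n/n_*\to\alpha\in(0,\infty)$, then $\lambda_{\min}(K_{\rm poly})\to(1+\gamma)^d-1-\gamma d\sqrt\alpha$ in probability. Thus $K_{\rm poly}$ has a sharp threshold, in the sense of Theorem 2, at*
$$
n=\Big(\frac{(1+\gamma)^d-1}{\gamma d}\Big)^2n_* .
$$

The proof is in Appendix E.

**Remark.** The experiments in [1, Table 1] found that polynomial best-fit kernels remain positive definite for many more samples than linear ones. Theorem 3 proves such a separation in the Gaussian model. It is an asymptotic statement and gives no numerical prediction for those datasets.

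### 2.4 Rotation-Invariant Kernels

In the model of [1], a circular image has $m_1$ annuli and $m_2$ sectors, and rotations shift the sectors cyclically. No nontrivial rotation fixes a pixel, so Theorems 2 and 3 apply with $N=m_2\to\infty$. For white noise the linear threshold is $(3/\pi^2)\,m\ln m_2$.

## 3 Concluding Remarks

For Gaussian data, best-fit kernels give convex training problems far beyond the range of diagonal dominance. We have determined the optimal general range in terms of the effective rank, and the exact threshold under Assumption 1. We have not shown that the threshold persists for non-Gaussian pixels, nor determined the width of the transition.

## Appendix A. Supporting Definitions and Lemmas

Let $X,X',Y,Y'$ be independent copies of $X_1$, independent of the samples. For a symmetric kernel $\ell$, we use the following notation:

- $\|\ell\|_{\rm op}$ is the $L^2$ operator norm of $f\mapsto\mathbb E\,\ell(\cdot,Y)f(Y)$;
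- $\ell^{(2)}(x,x'):=\mathbb E\,\ell(x,Y)\ell(x',Y)$;
- $\mathsf M[\ell]$ is the $n\times n$ matrix with off-diagonal entries $\ell(X_i,X_j)$ and zero diagonal.

The sub-Gaussian norm is $\|\xi\|_{\psi_2}:=\inf\{t>0:\mathbb Ee^{\xi^2/t^2}\le2\}$. Constants $c,C$ may change from line to line.

**Lemma 1 (Standard Gaussian facts).**

1. *[16, 17, 18] For Lipschitz $f$,*
$$\operatorname{Var}f(Y)\le\mathbb E|\Sigma^{1/2}\nabla f(Y)|^2,\qquad \mathbb Ee^{f(Y)-\mathbb Ef(Y)}\le\mathbb Ee^{2|\Sigma^{1/2}\nabla f(Y)|^2}.$$
*If $\Sigma$ is singular, gradients are taken along its range. The deviation of $f(Y)$ from its mean or median has $\psi_2$ norm at most $C\|\Sigma\|^{1/2}\operatorname{Lip}(f)$. This last bound also holds for $Y$ conditioned on a convex set of positive probability.*

2. *[19] For a standard Gaussian vector $\xi$, we have $|\xi^\top A\xi-\operatorname{tr}A|\le C(\|A\|_F\sqrt t+\|A\|t)$ with probability at least $1-2e^{-t}$.*

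3. *[20] Let $U,U'$ be independent centered Gaussian vectors whose covariances differ entrywise by at most $\Delta$. For smooth $\Psi$ with derivatives of polynomial growth,*
$$|\mathbb E\Psi(U)-\mathbb E\Psi(U')|\le\frac\Delta2\sup_{0\le t\le1}\mathbb E\sum_{i,j}\big|\partial_{ij}\Psi(\sqrt t\,U+\sqrt{1-t}\,U')\big|.$$

4. *[21, §4.2] For standard jointly normal $Z_1,\dots,Z_N$ with correlations $|\rho_{ij}|<1$, and $\Phi$ the normal distribution function,*
$$|\mathbb P(\max_i Z_i\le u)-\Phi(u)^N|\le\sum_{i<j}\frac{|\rho_{ij}|}{\sqrt{1-\rho_{ij}^2}}\,e^{-u^2/(1+|\rho_{ij}|)}.$$

5. *[22, §28.6] The maximum of $N$ independent standard normal variables has mean $(1+o(1))\sqrt{2\ln N}$ and variance $(1+o(1))\pi^2/(12\ln N)$.*

The Hoeffding decomposition of $k$ is given by
$$
a(x):=\mathbb Ek(x,Y),\quad \mu:=\mathbb Ea(X),\quad a_0:=a-\mu,\quad h(x,y):=k(x,y)-\mu-a_0(x)-a_0(y).
$$
Let $V(x,y)$ be a point of the orbit $\mathcal Gx$ maximizing $\langle\cdot,y\rangle$, with ties broken by a fixed ordering of $\mathcal G$. Put $b(y):=\mathbb EV(X,y)$. Then $V(x,y)$ is a subgradient of $k(x,\cdot)$ at $y$, and $b(y)$ is a subgradient of $a$ at $y$.

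**Lemma 2.** *We have $0\le a(x)\le\sqrt{2\|\lambda\|_\infty\ln N}\,|x|$ and $\operatorname{Lip}(a)^2\le\min(\mu,\,2\|\lambda\|_\infty\ln N)$. Moreover,*
$$
mK=\|\lambda\|_1I+\mathsf M[h]+R+\mathcal E, \tag{2}
$$
*where $R\succeq0$ has rank at most one and, with the convention $0/0=0$,*
$$
\|\mathcal E\|\le\max_i\big||X_i|^2-\|\lambda\|_1\big|+2\mu+\frac2\mu\sum_ia_0(X_i)^2. \tag{3}
$$

*Proof.* The first claim is the usual bound on a Gaussian maximum. Since $a$ is subadditive, it gives the second Lipschitz bound. The other Lipschitz bound follows from
$$
|b(y)|^2=\mathbb E\langle V(X,y),V(X',y)\rangle\le\mathbb Ek(X,X')=\mu .
$$
Let $\mathbf a=(a(X_i))_i$ and $\mathbf a_0=(a_0(X_i))_i$. The matrix $(\mathbf a\mathbf a^\top-\mathbf a_0\mathbf a_0^\top)/\mu$ has entries $\mu+a_0(X_i)+a_0(X_j)$. So (2) holds with $R=\mathbf a\mathbf a^\top/\mu$ and
$$
\mathcal E=\operatorname{diag}\big(|X_i|^2-\|\lambda\|_1-\mu-2a_0(X_i)\big)-\mathbf a_0\mathbf a_0^\top/\mu .
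$$
Finally, $2|a_0(X_i)|\le\mu+|\mathbf a_0|^2/\mu$, which gives (3). ∎

The next lemma holds for i.i.d. samples from any distribution, which may depend on $n$.

**Lemma 3.** *Fix $\delta\in(0,1/2)$. Let $\ell=\ell_n$ be symmetric, with $\mathbb E\ell(X,X')^4\le n$ and $\|\ell\|_{\rm op}\le n^{-1/2-\delta}$. Suppose that, with probability at least $1-\exp(-n^\delta)$,*
$$
|\ell(X,X')|\le n^{1/2-\delta},\qquad|\ell^{(2)}(X,X)-1|\le n^{-\delta},\qquad|\ell^{(2)}(X,X')|\le n^{-\delta}.
$$
*Let $W=\mathsf M[\ell]/\sqrt n$. Then, in probability, the empirical spectral distribution of $W$ converges to the semicircle law on $[-2,2]$, and $\|W\|\to2$.*

*Proof.* Setting $\ell$ to zero where $|\ell|>n^{1/2-\delta}$ leaves $W$ unchanged with probability tending to one. It changes $\ell$ by at most $n^{1/4}\exp(-n^\delta/4)$ in $L^2$. By the Cauchy–Schwarz and Markov inequalities, the hypotheses persist with $\delta$ halved. We may therefore assume that $|\ell|\le n^{1/2-\delta}$ everywhere.

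*Step 1: setup.* For random vectors $f,g\in\mathbb R^n$ depending on the samples, put $\langle f,g\rangle=\sum_i\mathbb Ef_ig_i$. In this proof, norms of random vectors and random variables are $L^2$ norms, and $[f]:=\max(1,\|f\|)$. Let $E_j$ integrate out $X_j$, and let $Q_j=1-E_j$. Define
$$
(Ag)_i=n^{-1/2}\sum_{j\ne i}\ell(X_i,X_j)\,E_ig_j,\qquad\text{so that}\qquad(A^*f)_j=n^{-1/2}\sum_{i\ne j}E_i\big(\ell(X_i,X_j)f_i\big).
$$

Let $D=\lceil\ln^2n\rceil$. Call $f$ *tame* if each $f_i$ is bounded by $n^D$ and is a sum of functions of at most $2D$ samples each. Any vector obtained from $\Omega=(1,0,\dots,0)$ by at most $D$ applications of $W$, $A$ or $A^*$ is tame. For tame $f$, the orthogonal Hoeffding decomposition gives
$$
\sum_j\|Q_jf_i\|^2\le2D\|f_i\|^2. \tag{4}
$$

*Step 2: a bilinear estimate.* Let $\chi$ be a symmetric kernel with $|\chi|\le n$. Suppose that $|\chi(X,X')|\le B$ and $\chi^{(2)}(X,X)\le\sigma^2$ outside an event of probability $\exp(-n^\delta)$. For tame $f,g$, expand $\sum_{i\ne j}\mathbb E[f_i\,\chi(X_i,X_j)\,g_j]$ using $f_i=E_jf_i+Q_jf_i$ and $g_j=E_ig_j+Q_ig_j$. Denote the four resulting sums by $S_{EE},S_{QE},S_{EQ},S_{QQ}$. Then
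$$
\begin{aligned}
|S_{EE}|&\le n\|\chi\|_{\rm op}\|f\|\|g\|,\\
|S_{QQ}|&\le2DB\|f\|\|g\|+n^{-1},\\
|S_{QE}|,\,|S_{EQ}|&\le\sigma\sqrt{2Dn}\,\|f\|\|g\|+n^{-1}.
\end{aligned} \tag{5}
$$
To see this, condition on the samples other than $X_i,X_j$. The $(i,j)$ term of $S_{EE}$ is then bounded by $\|\chi\|_{\rm op}\|f_i\|\|g_j\|$. Apart from the exceptional events, the $(i,j)$ term of $S_{QQ}$ is bounded by $B\|Q_jf_i\|\|Q_ig_j\|$. That of $S_{QE}$ is bounded by $\sigma\|Q_jf_i\|\|g_j\|$, because
$$
\|\chi(X_i,X_j)E_ig_j\|^2=\mathbb E\big[\chi^{(2)}(X_j,X_j)(E_ig_j)^2\big].
$$
The sum $S_{EQ}$ is symmetric. Now sum over $i,j$, using Cauchy–Schwarz and (4). The exceptional events contribute at most $n^{O(D)}\exp(-n^\delta/2)\le n^{-1}$.

*Step 3: approximate relations.* Put $\eta=n^{-\delta/2}$. We claim that, for large $n$ and tame $f,g$,
$$
|\langle f,(W-A-A^*)g\rangle|\le\eta[f][g],\qquad|\langle Af,Ag\rangle-\langle f,g\rangle|\le\eta[f][g],\qquad\|A^*\Omega\|\le\eta. \tag{6}
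$$
With $\chi=\ell$, the first quantity is $n^{-1/2}|S_{QQ}-S_{EE}|$, so (5) applies. The third is at most $\|\ell\|_{\rm op}$. For the second, integrating out $X_i$ gives
$$
\langle Af,Ag\rangle=\frac1n\sum_i\sum_{j,l\ne i}\mathbb E\big[\ell^{(2)}(X_j,X_l)\,E_if_j\,E_ig_l\big].
$$
Since $\mathbb E[E_if_j\,E_ig_j]=\mathbb E[f_jg_j]-\mathbb E[Q_if_j\,Q_ig_j]$, (4) shows that the terms with $j=l$ total $\langle f,g\rangle+O(Dn^{-\delta})[f][g]$.

For fixed $i$, the terms with $j\ne l$ form the sum of Step 2 for $\chi=\ell^{(2)}$ and the tame vectors $(1_{j\ne i}E_if_j)_j$ and $(1_{l\ne i}E_ig_l)_l$. Here $\|\chi\|_{\rm op}\le n^{-1-2\delta}$ and $B=n^{-\delta}$. We may take $\sigma^2=2n^{-1-2\delta}$, since $\chi^{(2)}(x,x)\le\|\ell\|_{\rm op}^2\,\ell^{(2)}(x,x)$. By (5), these terms total $O(Dn^{-\delta})[f][g]$. This proves (6).

*Step 4: the norm.* If $f$ and $g=Wf$ are tame, then (6) gives
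$$
\|g\|^2\le\|g\|\|Af\|+\|Ag\|\|f\|+\eta[f][g]\le(2+3\eta)[f][g].
$$
Hence $[Wf]\le(2+3\eta)[f]$. By exchangeability,
$$
\mathbb E\operatorname{tr}W^{2D}=n\|W^D\Omega\|^2\le n(2+3\eta)^{2D}.
$$
Markov's inequality shows that the spectral norm of $W$ is at most $2+o(1)$ in probability.

*Step 5: the spectrum.* Fix $p$. As in Step 4, words of bounded length in $W,A,A^*$ send $\Omega$ to vectors of bounded norm. Telescoping with (6) gives
$$
n^{-1}\mathbb E\operatorname{tr}W^p=\langle\Omega,W^p\Omega\rangle=\langle\Omega,(A+A^*)^p\Omega\rangle+o(1).
$$
Expand the power into words. Deleting a factor $A^*A$ changes the contribution of a word by $o(1)$. Each word reduces in this way to some $A^i(A^*)^j$, which contributes $o(1)$ unless $i=j=0$. The words that reduce to the empty word are the Dyck words, and their number is the $p$-th moment of the semicircle law. So the expected spectral distribution converges to that law.

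Replacing one sample changes $W$ by a matrix of rank at most two, and hence changes the empirical distribution function by at most $2/n$. The bounded differences inequality gives convergence in probability. This also gives the lower bound on the spectral norm. ∎

## Appendix B. Proof of Theorem 1

Scale so that $\|\lambda\|_\infty=1$ and $\|\lambda\|_1=r$. We may assume that $\ln(2N)\le r$. For each $y$, define the seminorm
$$
\nu_y(z):=\|\langle z,V(X,y)-b(y)\rangle\|_{\psi_2}.
$$

**Lemma 4.** *For $\mathcal N(0,\Sigma)$-almost every $y$, we have $\nu_y(z)\le C\kappa|z|$ for all $z$, and $\nu_y(Y')$ has a median at most $C\sqrt r$.*

*Proof.* Suppose first that $\Sigma$ is invariant. Work in its range, and identify group elements that agree there. For almost every $y$, the points $T^{-1}y$ are distinct. The images under the group of the convex cone
$$
\mathcal C=\{x:\langle x,y\rangle\ge\langle Tx,y\rangle\text{ for all }T\}
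$$
then partition the space up to a null set. By invariance, $V(X,y)$ has the law of $X$ conditioned on $\mathcal C$. Lemma 1(1) gives $\nu_y(z)\le C|z|$. The median bound follows from $\mathbb E|Y'|^2=r$.

For general $\Sigma$, write $V=V(X,y)$. The bound $|\langle z,V\rangle|\le\max_T|\langle z,TX\rangle|$ gives the first claim. For the second, split
$$
\mathbb E\exp\big(\langle z,V\rangle^2/(36r)\big)=I_1(z)+I_2(z)
$$
according to whether $|X|\le3\sqrt r$ or not. Since $|V|=|X|$, integrating first over $Y'$ gives $\mathbb EI_1(Y')\le\sqrt2$. Thus $I_1(Y')\le6$ with probability at least $3/4$.

Gaussian concentration gives $\mathbb P(|X|>3\sqrt r)\le e^{-2r}$. For $|z|^2\le4r$, Cauchy–Schwarz therefore yields
$$
I_2(z)\le e^{-r}\Big(\sum_T\mathbb Ee^{\langle z,TX\rangle^2/(18r)}\Big)^{1/2}\le e^{-r}(2N)^{1/2}\le1 .
$$
Also $|Y'|^2\le4r$ with probability at least $3/4$. So $I_1(Y')+I_2(Y')\le7$ with probability at least $1/2$. On that event, Jensen's inequality and centering give $\nu_y(Y')\le C\sqrt r$. ∎

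*Proof of Theorem 1.* Fix a unit vector $u\in\mathbb R^n$. For $I\subseteq[n]$, put
$$
S_I=\sum_{i\in I,\,j\notin I}u_iu_jh(X_i,X_j),\qquad w(y)=\sum_{i\in I}u_i\big(V(X_i,y)-b(y)\big).
$$
Given $(X_i)_{i\in I}$, the sum $S_I$ is a centered Lipschitz function of the other samples. Its gradient in $X_j$, along the range of $\Sigma$, is given almost surely by $u_jw(X_j)$. Lemma 1(1), followed by Jensen's inequality with weights $u_j^2$, gives
$$
\mathbb Ee^{\theta S_I}\le\mathbb E\exp\Big(2\theta^2\sum_{j\notin I}u_j^2|\Sigma^{1/2}w(X_j)|^2\Big)\le\mathbb Ee^{2\theta^2|\Sigma^{1/2}w(Y)|^2}=\mathbb Ee^{2\theta\langle Y',w(Y)\rangle}.
$$
Given $Y$ and $Y'$, the last exponent is a sum of independent centered sub-Gaussian variables. Hence
$$
\mathbb Ee^{\theta S_I}\le\mathbb Ee^{C\theta^2\nu_Y(Y')^2}\le e^{C\theta^2(r+\kappa^2)}\le e^{C\theta^2r}\qquad\text{for }|\theta|\le c/\kappa .
$$
The middle inequality uses Lemma 4 and the concentration of the $C\kappa$-Lipschitz function $\nu_y$ around its median.

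The form $u^\top\mathsf M[h]u$ is the average of $4S_I$ over all $I$. By Jensen's inequality it satisfies the same exponential bound, with different constants. Chernoff's inequality and a $1/4$-net of the sphere with at most $9^n$ points give
$$
\|\mathsf M[h]\|\le C\big(\sqrt{r(n+t)}+\kappa(n+t)\big)
$$
with probability at least $1-2e^{-t}$.

It remains to bound (3). By Lemma 1(2) and a union bound, its first term is at most $C(\sqrt{r(n+t)}+n+t)$ with probability at least $1-2e^{-t}$. By Lemma 2, $\mu\le\sqrt{2r\ln N}$ and $\|a_0(X)\|_{\psi_2}^2\le C\mu$. So the last term is at most $C(n+t)$ with probability at least $1-e^{-t}$. On these three events, (2) gives
$$
\lambda_{\min}(mK)\ge r-C\big(\sqrt{r(n+t)}+\kappa(n+t)+\sqrt{r\ln N}\big).
$$
Take $t=cr/\kappa$, where $c$ is the constant in the theorem. The right side is at least $r/2$ if $c$ is small enough. ∎

## Appendix C. Proof of Proposition 1

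Both examples use the same construction. A sample has two independent standard Gaussian components $(\xi_i,\eta_i)$, of dimensions $p$ and $q$, so that $r=p+q$. We fix $p$ and let $q\to\infty$. The kernel splits as $k_1(\xi_i,\xi_j)+k_2(\eta_i,\eta_j)$, where $k_1$ is fixed, $k_2(\eta,\eta)=|\eta|^2$, and $\mathbb Ek_2(\eta_1,\eta_2)^2=o(q^2)$.

Suppose that a function $f$ has mean zero, variance one and finite moments, and that
$$
\mathbb E\,f(\xi_1)f(\xi_2)k_1(\xi_1,\xi_2)=-\Lambda<0 .
$$
Take $u_i=f(\xi_i)$ and $n=\lceil2q/\Lambda\rceil$. The sum $\sum_{i\ne j}u_iu_jk_2(\eta_i,\eta_j)$ has second moment $2n(n-1)\mathbb Ek_2^2=o(n^4)$. The laws of large numbers for sums and for U-statistics then give, in probability,
$$
u^\top(mK)u=-\Lambda n^2+nq+o(n^2)=-(\Lambda/2+o(1))n^2 .
$$
A negative eigenvalue persists when samples are added. It thus suffices to obtain $\Lambda\ge c$ in (a) and $\Lambda\ge c\sqrt d$ in (b).

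*(a)* Let $\Sigma$ be the projection onto the sum of two orthogonal subspaces: the zero-sum images that depend only on the first coordinate ($p=2$), and the images that depend only on the second. Translations act separately on these, by rotations of order three and by cyclic shifts. So the kernel splits, and $\mathbb Ek_2^2=O(q\ln q)$. In polar coordinates,
$$
k_1(x,y)=|x||y|\max_j\cos(\theta_x-\theta_y+2\pi j/3).
$$
The function $f(x)=\sqrt2\cos6\theta_x$ has the required property, because
$$
\int_{-\pi/3}^{\pi/3}\cos\theta\cos6\theta\,d\theta=\frac{\sqrt3}2\Big(\frac17-\frac15\Big)<0 .
$$

*(b)* Let $\Gamma$ be the group of $d\times d$ diagonal sign matrices. Let $\Gamma\times\Gamma$ act on pairs of functions $\Gamma\to\mathbb R^d$ by
$$
(\sigma,\tau)(v_1,v_2)=\big(\sigma v_1(\tau\,\cdot),\ \tau v_2(\sigma\,\cdot)\big),
$$
and trivially on $q$ further coordinates. The first component of a sample is a pair of functions supported at the identity, with standard Gaussian values $x=(x_1,x_2)$. Thus
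$$
k_1(x,y)=\max_{\sigma,\tau}\big(1_{\tau=I}\langle\sigma x_1,y_1\rangle+1_{\sigma=I}\langle\tau x_2,y_2\rangle\big).
$$
Put $S_l=\sum_j|x_{lj}||y_{lj}|$. Outside an event of probability $Ce^{-cd}$, neither optimal sign matrix is the identity, and $\langle x,y\rangle\le S_1$. In that case
$$
k_1=\max(S_1,S_2)=\tfrac12(S_1+S_2)+\tfrac12|S_1-S_2| .
$$
By Hölder's inequality, the exceptional event contributes $o(1)$ to the expectations below as $d\to\infty$.

Let $t(x)$ be $\sum_j(|x_{1j}|-|x_{2j}|)$ scaled to variance one, and let $f$ be $t^2-1$ scaled to variance one. Bessel's inequality gives $\mathbb Ef(x)f(y)S_l=\sum_j(\mathbb Ef(x)|x_{lj}|)^2\le1$.

By the central limit theorem, $(t(x),t(y),(S_1-S_2)/\sqrt d)$ converges, with all moments, to a Gaussian vector $(g_1,g_2,c_0g_3)$ with $c_0>0$. Here the $g_i$ are standard, $g_1$ and $g_2$ are independent, and both have the same correlation $\varrho>0$ with $g_3$. The Hermite expansion of the absolute value gives
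$$
\mathbb E(g_1^2-1)(g_2^2-1)|g_3|=\varrho^4\,\mathbb E(g_3^4-6g_3^2+3)|g_3|=-\varrho^4\sqrt{2/\pi}.
$$
Hence $\Lambda\ge c\sqrt d$ for large $d$. ∎

## Appendix D. Proof of Theorem 2

Constants may now depend on $L$ and $\alpha$, and $\tilde O$ hides powers of $\ln m$. Assumption 1 gives $N\le m$ and $m\le s^2\le Lm$. In particular, $n=m^{1+o(1)}$.

Let $P=N^{-1}\sum_TT$. This is the projection onto the vectors fixed by $\mathcal G$, and its rank is $m/N$. We separate the corresponding linear kernel by setting
$$
k_0(x,y):=k(x,y)-\langle Px,y\rangle,\qquad h_0(x,y):=h(x,y)-\langle Px,y\rangle .
$$
Define $U(x,y):=(\langle Tx,y\rangle/s)_{T\in\mathcal G}$, and let $\bar u$ denote the average of the coordinates of $u\in\mathbb R^{\mathcal G}$. Then $k=s\max U$ and $k_0=s(\max U-\bar U)$.

For fixed $x$, the vector $U(x,Y)$ is Gaussian with covariances $\langle Tx,\Sigma Sx\rangle/s^2$. At $x=X$ these have mean $\rho(T^{-1}S)$. Let $Z,Z'$ be independent centered Gaussian vectors with covariances $\rho(T^{-1}S)$.

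**Lemma 5.** *We have $\mathbb E\max Z\to\infty$ and $v:=\operatorname{Var}(\max Z-\bar Z)=(1+o(1))\pi^2/(12\ln N)$.*

*Proof.* The matrices $T/\sqrt m$ are orthonormal in the Frobenius inner product. Bessel's inequality gives
$$
\sum_T\rho(T)^2\le m\operatorname{tr}(\Sigma^4)/s^4\le L^2 .
$$
So at most $100L^2$ elements have $|\rho(T)|>1/10$, and $\sum_T|\rho(T)|\le L\sqrt N$. By Lemma 1(4),
$$
|\mathbb P(\max Z\le u)-\Phi(u)^N|\le CNe^{-u^2/(2-1/L)}+CN^{3/2}e^{-u^2/1.1}.
$$
For a small $\eta=\eta(L)>0$, this is $O(N^{-c})$ when $u\ge u_0:=\sqrt{2(1-\eta)\ln N}$. Since $\Phi(u_0)^N=O(N^{-c})$, monotonicity extends the bound $O(N^{-c})$ to all $u$.

Both $\max Z$ and the maximum of independent variables exceed $u$ in absolute value with probability at most $2Ne^{-u^2/2}$. Integrating separately over $|u|\le2\sqrt{\ln N}$ and its complement shows that their means and variances differ by $O(N^{-c}\ln N)$. Now apply Lemma 1(5), and note that $\operatorname{Var}\bar Z\le L/\sqrt N=o(1/\ln N)$. ∎

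Let $\Delta(x,x')$ be the largest absolute difference between the covariance entries of $(U(x,Y),U(x',Y))$ and those of $(Z,Z')$. Let $J(x,x'):=\|U(x,x')\|_\infty$. At $(X,X')$, each of these is a maximum of at most $4m^2$ absolute values of centered Gaussian quadratic forms. The Frobenius norms of the forms are $O(m^{-1/2})$ and $O(1)$ respectively. By Lemma 1(2), for $t\ge1$,
$$
\mathbb P\big(\sqrt m\,\Delta(X,X')+J(X,X')>Ct\big)\le Cm^2e^{-t}. \tag{7}
$$
In particular, all fixed moments of $\sqrt m\,\Delta$ and $J$ are $\tilde O(1)$. Call $(x,x')$ *good* if $\Delta(x,x')\le m^{-1/3}$. For large $m$, the pair $(X,X')$ is good with probability at least $1-\exp(-m^{1/7})$.

We smooth the maximum in the way that is standard for spin glasses [20]:
$$
F(u):=\beta^{-1}\ln\sum_Te^{\beta u_T},\qquad\beta:=m^{1/10}.
$$
Then $0\le F(u)-\max u\le\beta^{-1}\ln N$. The gradient $p=\nabla F$ is a probability vector, and $\partial_Sp_T=\beta p_T(1_{S=T}-p_S)$. Consequently, for $1\le j\le4$, the absolute values of the $j$-th order partial derivatives of $F$ sum to at most $C\beta^{j-1}$.

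**Lemma 6.** *Let $\psi(u)$ be either $\max u$ or $\max u-\bar u$. Uniformly over good $(x,x')$ and $i,j\in\{0,1,2\}$,*
$$
\mathbb E\,\psi(U(x,Y))^i\,\psi(U(x',Y))^j=\mathbb E\psi(Z)^i\;\mathbb E\psi(Z)^j+\tilde O(m^{-1/10}).
$$

*Proof.* All Gaussian coordinates involved have variance at most two. Replacing the maximum by $F$ therefore changes each side by $\tilde O(1/\beta)$. The second derivatives of the smoothed product have absolute sum at most $C\beta(1+\|u\|_\infty+\|u'\|_\infty)^3$. Lemma 1(3) bounds the remaining difference by $\tilde O(\beta m^{-1/3})$. ∎

The main estimate on the kernel is the following.

**Lemma 7.** $\|h_0\|_{\rm op}=\tilde O(m^{-1/40})$.

*Proof.* The operator $h_0$ annihilates constants. Let $\mathbb Ef(X)=0$ and $\mathbb Ef(X)^2=1$, and put $w(y)=\mathbb Ef(X)k_0(X,y)$. The operator maps $f$ to $w-\mathbb Ew(Y)$. So we must prove that $\operatorname{Var}w(Y)=\tilde O(m^{-1/20})$, uniformly in $f$. With $U=U(X,y)$, write $w=w_1+w_2$, where
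$$
w_1(y)=s\,\mathbb Ef(X)\big(F(U)-\bar U\big),\qquad w_2(y)=s\,\mathbb Ef(X)\big(\max U-F(U)\big).
$$

*The smooth part.* The function $w_1$ and the law of $Y$ are $\mathcal G$-invariant, so $\mathbb E\nabla w_1(Y)$ lies in the range of $P$. Adding a vector of that range to $y$ adds the same number to all coordinates of $U$, which leaves $w_1$ unchanged. Hence $\mathbb E\nabla w_1(Y)=0$. Two applications of the variance bound in Lemma 1(1) give
$$
\operatorname{Var}w_1(Y)\le L^2\,\mathbb E\|\nabla^2w_1(Y)\|_F^2 .
$$
Write $F_{TS}=\partial_T\partial_SF$. Then
$$
\nabla^2w_1(y)=s^{-1}\,\mathbb Ef(X)\sum_{T,S}F_{TS}(U(X,y))\,(TX)(SX)^\top .
$$
It follows that
$$
\mathbb E\|\nabla^2w_1(Y)\|_F^2=\mathbb E\,f(X)f(X')\,\Psi_{X,X'}\big(U(X,Y),U(X',Y)\big),
$$
where
$$
\Psi_{x,x'}(u,u')=s^{-2}\sum_{T,S,T',S'}F_{TS}(u)F_{T'S'}(u')\langle Tx,T'x'\rangle\langle Sx,S'x'\rangle .
$$
The second derivatives of $\Psi_{x,x'}$ have absolute sum at most $C\beta^4J(x,x')^2$. Conditionally on $X,X'$, use Lemma 1(3) to replace the arguments of $\Psi$ by $(Z,Z')$. By Cauchy–Schwarz and (7), the total error is at most
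$$
C\beta^4\,(\mathbb EJ^4\Delta^2)^{1/2}=\tilde O(m^{-1/10}).
$$
After this replacement, the expectation factorizes and equals
$$
s^{-2}\Big\|\sum_{T,S}\mathbb EF_{TS}(Z)\;TMS^\top\Big\|_F^2\le\frac{C\beta^2}{m}\|M\|_F^2,\qquad M:=\mathbb Ef(X)XX^\top .
$$
Since $f$ is centered,
$$
\|M\|_F^2=\mathbb Ef(X)X^\top MX\le\operatorname{Var}(X^\top MX)^{1/2}\le\sqrt2L\|M\|_F .
$$
Thus $\|M\|_F\le\sqrt2L$, and $\operatorname{Var}w_1(Y)=\tilde O(m^{-1/10})$.

*The remainder.* Let $e\in\mathbb R^{\mathcal G}$ be the indicator of a largest coordinate of $U$, and let $p=\nabla F(U)$. Almost everywhere on the range of $\Sigma$,
$$
\nabla w_2(y)=\mathbb Ef(X)\sum_T(e_T-p_T)\,TX .
$$
For a unit vector $z$, two applications of Cauchy–Schwarz and the bound $\|e-p\|_1\le2$ give
$$
\langle z,\nabla w_2(y)\rangle^2\le\mathbb E_X\Big[\|e-p\|_1^2\max_T\langle z,TX\rangle^2\Big]\le C\ln N\,\big(\mathbb E_X\|e-p\|_1\big)^{1/2}.
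$$
Take the supremum over $z$ and apply Lemma 1(1) and Jensen's inequality. This gives
$$
\operatorname{Var}w_2(Y)\le C\ln N\,(\mathbb E\|e-p\|_1)^{1/2}.
$$
Moreover, $\|e-p\|_1=2(1-\max p)\le2\sum_{T\ne S}p_Tp_S$. For fixed $x$ and $U=U(x,Y)$, Gaussian integration by parts yields
$$
\mathbb E\max U\ge\mathbb E\sum_Tp_TU_T=\frac\beta2\sum_{T\ne S}\operatorname{Var}(U_T-U_S)\,\mathbb E[p_Tp_S] .
$$
If $x$ belongs to a good pair, the left side is $\tilde O(1)$. Each variance on the right is then at least $2/L-4m^{-1/3}\ge1/L$. The other values of $x$ have negligible probability, so $\mathbb E\|e-p\|_1=\tilde O(1/\beta)$. Hence $\operatorname{Var}w_2(Y)=\tilde O(m^{-1/20})$. ∎

*Proof of Theorem 2.* We verify the hypotheses of Lemma 3 for $\ell=h_0/(s\sqrt v)$, with $\delta=1/50$. Lemmas 5 and 7 give $\|\ell\|_{\rm op}=\tilde O(m^{-1/2-1/40})$. Next, $|k_0|\le2sJ$ and $0\le a(x)\le C\sqrt{\ln N}\,|x|$. Together with (7) and the concentration of $|X|$, these show that $\mathbb E\ell^4=\tilde O(1)$ and that $|\ell(X,X')|\le m^{1/5}$ with probability at least $1-\exp(-m^{1/7})$. Finally,
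$$
h_0^{(2)}(x,x')=\operatorname{Cov}\big(k_0(x,Y)-a_0(Y),\;k_0(x',Y)-a_0(Y)\big),
$$
and $\mathbb Ea_0(Y)^2=\tilde O(1)$ by Lemmas 1(1) and 2. For good $(x,x')$, Lemma 6 therefore gives
$$
\ell^{(2)}(x,x)=1+\tilde O(m^{-1/10}),\qquad\ell^{(2)}(x,x')=\tilde O(m^{-1/10}).
$$
So Lemma 3 applies. By Lemma 5,
$$
\Big(\frac{2s\sqrt{vn}}m\Big)^2=(1+o(1))\frac{\pi^2s^2n}{3m^2\ln N}\to\alpha .
$$
Thus the norm of $\mathsf M[h_0]/m$ tends to $\sqrt\alpha$, and its spectral distribution tends to the centered semicircle law of that radius.

We now return to (2). Lemmas 5 and 6 give $\mu\ge s\ge\sqrt m$ for large $m$, and Lemma 2 gives $\mu=\tilde O(\sqrt m)$. All three terms of (3) therefore have expectation $\tilde O(\sqrt m)$. Also,
$$
\mathsf M[h]=\mathsf M[h_0]+\big(\langle PX_i,PX_j\rangle\big)_{i,j}-\operatorname{diag}(|PX_i|^2),
$$
and $\max_i|PX_i|^2=O(m/N+\ln n)=o(m)$ with probability tending to one. Hence
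$$
K=I+\mathsf M[h_0]/m+R'+\mathcal E', \tag{8}
$$
where $R'\succeq0$, $\operatorname{rank}R'\le1+m/N=o(n)$, and $\|\mathcal E'\|\to0$ in probability.

Neither $R'$ nor $\mathcal E'$ affects the limiting spectral distribution. This proves the semicircle law, which in turn forces $\lambda_{\min}(K)\le1-\sqrt\alpha+o(1)$. The reverse inequality follows from (8), because $R'\succeq0$. The threshold statement follows by taking $\alpha=1\pm\varepsilon$, since adding samples cannot increase $\lambda_{\min}(K)$. ∎

## Appendix E. Proof of Theorem 3

Let $\phi$ be any fixed smooth function with $\phi(0)\ge0$, $\phi'(0)>0$ and $\phi''(0)\ge0$. We show that $K_\phi:=(\phi(K_{ij}))_{i,j}$ satisfies
$$
\lambda_{\min}(K_\phi)\to\phi(1)-\phi(0)-\phi'(0)\sqrt\alpha\quad\text{in probability}. \tag{9}
$$
We use a Taylor expansion and a fourth-moment bound, following El Karoui [8].

By (7), all off-diagonal entries of $K$ are $\tilde O(m^{-1/2})$ with probability tending to one. The diagonal entries tend to one uniformly. Expand the off-diagonal entries of $K_\phi$ to second order. The matrix of remainders has norm $n\,\tilde O(m^{-3/2})=o(1)$.

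Put $\zeta=\mathbb E(\max Z)^2$ and $\chi=(k/s)^2-\zeta$, so that $K_{ij}^2=(s/m)^2(\zeta+\chi(X_i,X_j))$. By Lemma 6, $\chi^{(2)}(x,x')=\tilde O(m^{-1/10})$ on good pairs. By (7), all fixed moments of $\chi(X,X')$ are $\tilde O(1)$. Separating the closed walks with four distinct vertices from the others gives
$$
\mathbb E\operatorname{tr}\mathsf M[\chi]^4\le n^4\,\mathbb E\chi^{(2)}(X,X')^2+2n^3\,\mathbb E\chi(X,X')^4=\tilde O(m^{4-1/5}).
$$
Since $(s/m)^2\le L/m$, the norm of $(s/m)^2\mathsf M[\chi]$ tends to zero in probability. Also $(s/m)^2\zeta\to0$. Up to an error of vanishing norm, we obtain
$$
K_\phi=(\phi(1)-\phi(0))I+\phi'(0)(K-I)+\big(\phi(0)+\tfrac12\phi''(0)(s/m)^2\zeta\big)\mathbf 1\mathbf 1^\top .
$$
The last term is positive semidefinite and has rank at most one. So (9) follows from the two limits in Theorem 2.

Now take $\phi(t)=(1+\gamma t)^d$. The diagonals of $K_{\rm poly}$ and $K_\phi$ always agree. With probability tending to one, $\gamma|\langle TX_i,X_j\rangle|\le m$ for all $T$ and all $i\ne j$. On that event the off-diagonal entries agree too, because $\phi$ is increasing on $[-1/\gamma,\infty)$. ∎

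## Appendix F. Extensions to Other Kernels

The best-fit radial basis function kernel is $\max_T\exp(-|Tx-y|^2/(2m\sigma^2))$. Its Gram matrix is obtained from $K_\phi$, with $\phi(t)=e^{t/\sigma^2}$, by multiplying on both sides by the positive diagonal matrix with entries $\exp(-|X_i|^2/(2m\sigma^2))$. This congruence preserves the signs of the eigenvalues. By (9), for fixed $\sigma>0$ and under Assumption 1, its sharp threshold is
$$
n=\sigma^4\big(e^{1/\sigma^2}-1\big)^2\,n_* .
$$
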